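# The Best Rate of Location-Adaptive Density Estimation and Persistence Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** A location-adaptive kernel estimate uses a separate bandwidth at each point of estimation. We find how accurate it can be when these bandwidths may depend on the sample in any way. Let the kernel be a bounded, radially nonincreasing probability density on $\mathbb R^d$ with finite variance. Let the unknown density be twice continuously differentiable and $o(\|x\|^{-d})$ at infinity. The expected integrated square error of the best bandwidth function is then $n^{-4(1+\theta)/(d+4)+o(1)}$, where $\theta\in(0,\frac12]$ is the persistence exponent of a Gaussian process determined by the kernel. Nonrandom bandwidths cannot improve on $n^{-4/(d+4)}$. In the plane, the uniform, Epanechnikov and normal kernels have rate exponents $1$, $5/6$ and $19/24$. An explicit data-based bandwidth matches the risk of any given estimator, up to an additive term of this size. This determines the minimax exponent of the method over Hölder classes of compactly supported densities of every order above two. For the nearest-neighbor estimate with the best integer $k$ at each point the exponent is $16/(3d+12)$, on compact sets that contain the high density region and on which the density is positive.

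**keywords:** density estimation, location-adaptive bandwidth, nearest-neighbor distance, integrated square error, saturation, persistence exponent, strong approximation.

## 1. Introduction

Many rules have been proposed for letting the bandwidth of a kernel estimate vary with the point of estimation. Such a rule is usually analyzed by showing that its random bandwidth is close to a deterministic function. With a nonnegative kernel this leads at best to a mean integrated square error (MISE) of order $n^{-4/(d+4)}$, the order already given by a fixed bandwidth. It leaves open whether the limitation belongs to location-adaptive estimation itself, or only to the rules that can be analyzed in this way.

In this paper we find the limit of the method. It lies a power of $n$ beyond $n^{-4/(d+4)}$. The power is the same for all twice continuously differentiable densities that satisfy a mild tail condition, but it depends on the shape of the kernel.

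Let $X_1,\dots,X_n$ be a sample from a density $p$ on $\mathbb R^d$. Fix a norm, and let $V(z)$ be the volume of a ball of radius $\|z\|$. The kernel is a probability density $\omega(z)=\kappa(V(z))$ with $\kappa$ nonincreasing. A bandwidth function $h$ gives the estimate

$$\hat p_h(x)=\frac1{n\,h(x)^d}\sum_{i=1}^n\omega\Big(\frac{x-X_i}{h(x)}\Big).\tag{1}$$

If $h(x)$ is the distance from $x$ to its $k^{th}$ nearest neighbor, (1) is the estimate of Loftsgaarden and Quesenberry (1965) and Mack and Rosenblatt (1979).

Burman and Nolan (1989) smooth and truncate that distance. Their hybrid outperforms both the nearest-neighbor and the fixed-bandwidth estimates in simulations. By approximating its bandwidth with a deterministic function, they bound its integrated square error (ISE) on the line by $O_p(k^{-1}+(k/n)^4)$. They judge a data-based choice of $k$ against the choice that minimizes the ISE for the sample at hand. We use the same benchmark, but minimize over all bandwidth functions.

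Terrell and Scott (1992) study deterministic bandwidth functions in (1), and find little to be gained on the line. Krieger and Pickands (1981) show that a data-based local bandwidth can do as well as the best deterministic one. Sain and Scott (2002) exploit bandwidths that remove the bias where $p$ is convex. Devroye and Lugosi (2000) prove that no data-based rule keeps within a constant factor of the best bandwidth function, in $L_1$, uniformly over densities. Near the top of a density, however, every deterministic bandwidth is biased downward, and this region holds the MISE at order $n^{-4/(d+4)}$.

Breiman, Meisel and Purcell (1977) and Abramson (1982) attach the bandwidths to the observations instead. That is a different family, in which bias can be reduced to higher order; see Hall (1992) and Giné and Sang (2010). We do not treat it here.

Our answer involves a Brownian motion $W$, the process

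$$Z(t)=\int_0^\infty\kappa(u/t)\,dW(u),\qquad t>0,$$

and its *persistence exponent* $\theta$, defined by

$$\Pi(T)=\mathbf P\{Z(t)\le0\text{ for }1\le t\le T\}=T^{-\theta+o(1)},\qquad T\to\infty.\tag{2}$$

For a bounded kernel with finite variance, and a twice continuously differentiable $p$ with $\|x\|^dp(x)\to0$, we show that $0<\theta\le\frac12$ and

$$\mathbf E\inf_h\int(\hat p_h-p)^2=n^{-4(1+\theta)/(d+4)+o(1)}.$$

The lower bound applies to every local bandwidth selector, including those that are told $p$. The upper bound can be realized from the data, in the sense that any estimator can be converted to the form (1) at an additive cost of this size. To our knowledge neither bound was known, for any kernel.

Persistence probabilities have a large literature. Dembo, Poonen, Shao and Zeitouni (2002) reduce a non-Gaussian persistence problem to a Gaussian one by strong approximation. Aurzada and Dereich (2013) combine strong approximation, positive association and Cameron–Martin shifts, and we borrow that combination. For the uniform kernel an identity of Daniels (1945) gives the exact order. The numerical values of $\theta$ used below are due to others, who are credited in the Appendix.

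Section 2 gives a heuristic account of the rate and Section 3 gives examples. The results are stated in Section 4 and proved in Section 5 and the Appendix.

## 2. Persistence

This section is heuristic, and the proofs do not use it.

Fix $x$ and let the bandwidth run from $0$ to $\infty$. The estimate takes every value between zero and its maximum $M_n(x)$. So some bandwidth gives exactly $p(x)$, unless all bandwidths underestimate it.

Measure the bandwidth by $t=np(x)h^d$, which is roughly the number of observations it covers. Where $p$ is strictly concave,

$$\frac{\hat p_h(x)}{p(x)}-1\approx\frac{Z(t)}t-c\Big(\frac tn\Big)^{2/d}.$$

The two terms balance when $t$ is of order

$$\nu=n^{4/(d+4)}.$$

Beyond $\nu$ the bias dominates and the estimate is too small. Below $\nu$ the noise dominates. For all bandwidths to underestimate, $Z$ must therefore stay negative from $t\approx1$ to $t\approx\nu$, which has probability about $\nu^{-\theta}$. When this happens, the estimate comes closest to $p(x)$ near $t=\nu$ and misses by about $\nu^{-1/2}$. The expected square error is then about $\nu^{-1-\theta}$.

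The nearest-neighbor estimate takes only $n$ values at $x$, so it can jump over $p(x)$. Among the first $m$ values of $k$, about $\delta m^{3/2}$ give a relative error below $\delta$. With $\delta=\nu^{-1/2}$, crossings before $m=\nu^{1/3}$ are too coarse to help. Persistence is then needed only from $\nu^{1/3}$ to $\nu$, and for a random walk this has probability about $\nu^{-1/3}$.

## 3. Examples

The table collects consequences of Section 4 for quadratic loss. The fourth column gives $\alpha$ in $\mathbf E\inf_h ISE=n^{-\alpha+o(1)}$. The last column gives the Hölder order up to which estimates of the form (1) attain the minimax exponent. For nonrandom bandwidths that order is 2 in every row.

| kernel | $d$ | $\theta$ | $\alpha$ | order |
|---|---|---|---|---|
| uniform | 1 | $1/2$ | $6/5$ | unlimited |
| Epanechnikov | 1 | in $[1/4,1/2]$ | in $[1,6/5]$ | unlimited |
| triangular | 1 | $1/4$ | $1$ | unlimited |
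| uniform | 2 | $1/2$ | $1$ | unlimited |
| Epanechnikov | 2 | $1/4$ | $5/6$ | $5$ |
| normal | 2 | $3/16$ | $19/24$ | $19/5$ |
| uniform | $\ge3$ | $1/2$ | $6/(d+4)$ | $3d/(d-2)$ |

With a fixed bandwidth these kernels differ only by constant factors. Here they differ in rate, and the uniform kernel is best.

## 4. Asymptotics

Two conditions are in force throughout.

**(K)** The kernel $\omega=\kappa\circ V$ is a bounded probability density, $\kappa$ is nonincreasing and left continuous, and $\int\|z\|^2\omega(z)\,dz<\infty$.

**(P)** The density $p$ is twice continuously differentiable on $\mathbb R^d$, and $\|x\|^dp(x)\to0$ as $\|x\|\to\infty$.

Bandwidths take values in $(0,\infty]$, and $h=\infty$ gives the estimate $0$. The *uniform kernel* has $\kappa$ equal to the indicator of $[0,1]$. Rescaling a kernel changes neither $\theta$ nor the family (1). Fix $1\le q<\infty$ and define

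$$M_n(x)=\sup_{h>0}\hat p_h(x),\qquad R_n(p)=\mathbf E\inf_h\int|\hat p_h-p|^q .$$

The infimum is over all measurable bandwidth functions, and is taken after the sample is drawn.

**1 LEMMA:** *Suppose $x$ is not an observation and $0\le y\le M_n(x)$. There is a largest $h$ with $\hat p_h(x)\ge y$, and it gives $\hat p_h(x)=y$. Consequently:*

*(a) $R_n(p)=\mathbf E\int(p-M_n)_+^q$.*

*(b) Let $\hat f$ be any estimator, and let $\hat h(x)$ be the bandwidth for $y=\min(\hat f(x)_+,M_n(x))$. Then*

$$\mathbf E\int|\hat p_{\hat h}-p|^q\le\mathbf E\int|\hat f-p|^q+R_n(p).\qquad\square$$

The bandwidth $\hat h$ is computed from the data alone. It shows what the form (1) permits, and is not offered as an improvement on $\hat f$. The main result evaluates $R_n$.

**2 THEOREM:** *Under (K) and (P),*

$$R_n(p)=n^{-(2q+4\theta)/(d+4)+o(1)}.$$

*For the uniform kernel and large $n$, $R_n(p)$ lies between two positive constant multiples of $n^{-(2q+2)/(d+4)}$. Both upper bounds hold uniformly over densities supported in a fixed ball, with a common bound on $p$ and its second derivatives.* $\square$

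By contrast, every nonrandom bandwidth function has MISE at least $cn^{-4/(d+4)}$, with $c>0$ depending on $p$ and $\omega$. This is checked after Lemma 9.

For $\beta>2$, let $\mathcal P_\beta$ be the class of densities supported in the unit ball whose Hölder norm of order $\beta$ is at most a fixed, sufficiently large constant. Its minimax MISE $\rho_n$ has the classical order $n^{-2\beta/(2\beta+d)}$ (see Hasminskii and Ibragimov 1990). Let $\rho_n(\omega)$ be the minimax MISE among estimates (1) with data-based bandwidth functions.

**3 COROLLARY:** *Under (K), for every $\beta>2$,*

$$\rho_n(\omega)=n^{-\min\left\{\frac{2\beta}{2\beta+d},\ \frac{4(1+\theta)}{d+4}\right\}+o(1)}.$$

*If $(d-4\theta)\beta<2d(1+\theta)$, then $\rho_n(\omega)/\rho_n\to1$. The ratio tends to one for every $\beta>2$ if and only if $\theta\ge d/4$.* $\square$

Now let $v_k(x)$ be the volume of the smallest closed ball about $x$ that contains $k$ observations. The Loftsgaarden–Quesenberry estimate is $\tilde p_k(x)=k/(nv_k(x))$.

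**4 THEOREM:** *Assume (P). Let $S$ be a compact subset of $\{p>0\}$ that contains $\{p\ge\frac12\max p\}$. Then*

$$\mathbf E\int_S\min_{1\le k\le n}|\tilde p_k(x)-p(x)|^q\,dx=n^{-(2q+4/3)/(d+4)+o(1)}.\qquad\square$$

If $\hat k(x)$ minimizes $|\tilde p_k(x)-\hat f(x)|$, the triangle inequality gives

$$|\tilde p_{\hat k}-p|\le2|\hat f-p|+\min_k|\tilde p_k-p|.$$

On the line, with quadratic loss, the exponent in Theorem 4 is $16/15$. So on $S$, a local choice of $k$ reproduces the rate of any estimator whose risk is of order $1/n$ or larger.

The last statement supplies the values in Section 3.

**5 LEMMA:** *Under (K) the exponent in (2) exists, and $0<\theta\le\frac12$. Moreover:*

*(a) $\theta=\frac12$ for the uniform kernel;*

*(b) for $\omega(z)\propto(1-\|z\|^{ad})_+$, $\theta$ is nondecreasing in $a>0$ and equals $\frac14$ at $a=1$;*

*(c) $\theta=\frac3{16}$ for the normal kernel in the plane.* $\square$

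## 5. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line, and $n$ is large. Put $\nu=n^{4/(d+4)}$, so that $(\nu/n)^{2/d}=\nu^{-1/2}$. Call an event *negligible* if its probability is $O(n^{-q-\theta-1})$.

Write $\kappa(u)=\mu[u,\infty)$, where $\mu$ is a measure on $(0,\infty)$. By (K), $\mu$ is finite, $\int s\,\mu(ds)=1$, and $\int s^{1+2/d}\mu(ds)<\infty$. For a function $f$ on $[0,\infty)$ put

$$f^\mu(t)=\int f(ts)\,\mu(ds).$$

Then $W^\mu$ is a continuous version of $Z$. We need to know that moderate changes in the barrier do not affect the exponent. The following lemma is proved in the Appendix, along with the existence of a finite $\theta$.

**6 LEMMA:** *For each real $b$, as $T\to\infty$, uniformly in $1\le t_0\le\sqrt T$,*

$$\mathbf P\{Z(t)\le b(t^{1/3}+t/\sqrt T)\text{ for }t_0\le t\le T\}=(T/t_0)^{-\theta}\,T^{o(1)}.\qquad\square$$

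Fix $x$ with $p(x)>0$. Put

$$u_i=np(x)V(X_i-x),\qquad N(u)=\#\{i:u_i\le u\},\qquad\Lambda(u)=\mathbf EN(u).$$

With $t=np(x)h^d$ we have $\sum_i\kappa(u_i/t)=N^\mu(t)$, and so

$$\hat p_h(x)/p(x)=N^\mu(t)/t.\tag{3}$$

The $\Lambda(u_i)$ are independent and uniform on $[0,n]$. Let $U(w)$ count those that are at most $w$. Almost surely $N=U\circ\Lambda$.

In polar coordinates, $p(x)\Lambda'(u)$ is an average of $p(x+z)$ over the sphere $V(z)=u/(np(x))$. The averaging measure is invariant under $z\mapsto-z$. Taylor's theorem for small spheres, and boundedness of $p$ for large ones, give

$$\Lambda'(u)\le C,\qquad|\Lambda'(u)-1|\le C(u/n)^{2/d}\qquad\text{for all }u>0.\tag{4}$$

The constant depends only on a lower bound for $p(x)$, an upper bound for $p$, and a bound for the second derivatives near $x$. All pointwise upper bounds below depend on $p$ and $x$ only through this constant.

**7 LEMMA:** *The process $U$ and a Brownian motion $W$ can be constructed together so that, off a negligible event,*

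$$|U(w)-w-W(w)|\le C\log n+wn^{-1/2}\log n,\qquad0\le w\le n,\tag{5}$$

$$|N(u)-u-W(u)|\le C\big(\log n+u\nu^{-1/2}+u(u/n)^{2/d}\big),\qquad u\ge0,\tag{6}$$

*and, for each fixed $L\ge1$,*

$$|N^\mu(t)-t-Z(t)|\le C_L\big(t^{1/3}+t\nu^{-1/2}\big),\qquad(\log n)^3\le t\le L\nu.\qquad\square\tag{7}$$

PROOF OF LEMMA 7: The theorem of Komlós, Major and Tusnády (1975) gives a construction in which

$$\mathbf P\Big\{\sup_{w\le n}\big|U(w)-w-W(w)+\tfrac wnW(n)\big|>C\log n+y\Big\}\le Ce^{-cy},\qquad y>0.$$

Off a negligible event $|W(n)|\le\sqrt n\log n$, and (5) follows.

Recall that

$$\mathbf P\{W(w)>y+aw\text{ for some }w\ge0\}=e^{-2ay},\qquad a,y>0.\tag{8}$$

Apply (8), with $a=1$ and $y=C\log n$, to the forward and backward increments of $\pm W$ from each integer in $[0,n]$. Off a negligible event,

$$|W(w)-W(u)|\le C\log n+|w-u|\qquad\text{for all }w\in[0,n],\ u\ge0.$$

Take $w=\Lambda(u)$ here and in (5). By (4), $\Lambda(u)\le Cu$ and $|\Lambda(u)-u|\le Cu(u/n)^{2/d}$. This proves (6). To get (7), put $u=ts$ in (6) and integrate with respect to $\mu$. $\square$

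**8 LEMMA:** *Let $(\log n)^3\le m\le n/(\log n)^3$.*

*(a) $\sup_{0<w\le m}U(w)/w$ has the law of $U(m)/(m\xi)$, where $\xi$ is uniform on $(0,1)$ and independent of $U(m)$.*

*(b) For each fixed $b>0$, $\ \mathbf P\{U(w)\le(1-b/\sqrt m)w\text{ for all }w\le m\}\ge c_b/\sqrt m$.*

*(c) $\mathbf P\{U(w)\le w+2\sqrt m+2w/\sqrt m\text{ for all }w\ge0\}\ge\frac12$.* $\square$

PROOF OF LEMMA 8: Daniels (1945) showed that the empirical distribution function $F_j$ of $j\ge1$ uniform variables on $(0,1)$ satisfies $\mathbf P\{\sup_yF_j(y)/y\ge z\}=1/z$ for $z\ge1$. Conditioning on $U(m)=j$ gives (a).

By the central limit theorem, $U(m)\le m-(b+1)\sqrt m$ with probability at least $c_b$. If also $\xi\ge1-1/\sqrt m$, then $U(m)/(m\xi)\le1-b/\sqrt m$. This gives (b).

By (8), with probability $1-e^{-2}$ we have $W(w)\le\sqrt m+w/\sqrt m$ for all $w$. Together with (5), this gives the inequality in (c) for $w\le n$. For $w>n$ it is trivial. $\square$

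The lower bounds need a set of points at which every average of $p$ is too small. The maximum of $p$ itself need not serve, since $p$ may be flat there.

**9 LEMMA:** *Under (P) there is a ball $B\subset\{p\ge\frac12\max p\}$ of positive radius such that, uniformly for $x\in B$ and $u,t>0$,*

$$\Lambda(u)\le u,\qquad\Lambda^\mu(t)\le t\big(1-c\min\{(t/n)^{2/d},1\}\big).\qquad\square\tag{9}$$

PROOF OF LEMMA 9: Let $p_0=\max p$, and let $|\cdot|$ be the Euclidean norm. Choose $R$ so that $p(y)\le p_0/4$ for $|y|>R$, and put $\epsilon=p_0/(64R^2)$. Let $x_0$ maximize $p(y)+\epsilon|y|^2$ over $|y|\le4R$. Then $p(x_0)\ge3p_0/4$, so $|x_0|\le R$. Put

$$Q(x,z)=\tfrac12\big(p(x+z)+p(x-z)\big)-p(x).$$

Comparing $x_0$ with $x_0\pm z$ gives $Q(x_0,z)\le-\epsilon|z|^2$ for $|z|\le3R$.

The second derivatives of $p$ are uniformly continuous on compact sets. Hence $Q(x,z)/|z|^2$ is continuous in $x$, uniformly over $0<|z|\le3R$. So there is a ball $B$ about $x_0$ on which $p\ge p_0/2$, and on which $Q(x,z)\le-\epsilon|z|^2/2$ for $|z|\le3R$. If $x\in B$ and $|z|>3R$, then $|x\pm z|>R$ and $Q(x,z)\le-p_0/4$.

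Averaging over spheres gives $\Lambda'(u)\le1-c\min\{(u/n)^{2/d},1\}$. Integration gives the same bound for $\Lambda(u)/u$, with a smaller $c$. Finally put $u=ts$, use $\min(ab,1)\ge\min(a,1)\min(b,1)$, and integrate with respect to $\mu$. $\square$

The claim about nonrandom bandwidths follows. Let $x\in B$. For $t\ge\nu$, (3) and (9) give a squared bias of at least $c/\nu$. For $t\le\nu$,

$$\operatorname{var}N^\mu(t)=\int\kappa(u/t)^2\Lambda'(u)\,du-\Lambda^\mu(t)^2/n\ge ct,$$

so the variance of the estimate is at least $c/\nu$.

PROOF OF LEMMA 1: The function $h\mapsto h^d\hat p_h(x)$ is nondecreasing and right continuous. So $h\mapsto\hat p_h(x)$ is right continuous and upper semicontinuous. It tends to $0$ as $h\to\infty$, since $\kappa$ is bounded. It tends to $0$ as $h\to0$, since $u\kappa(u)\to0$ as $u\to\infty$.

For $0<y\le M_n(x)$ the set $\{h:\hat p_h(x)\ge y\}$ is therefore compact and nonempty. At its largest element, right continuity forces $\hat p_h(x)=y$. For $y=0$ take $h=\infty$. This bandwidth is a measurable function of $x$, $y$ and the sample, because suprema over half-lines of bandwidths may be taken over rationals.

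The choice $y=\min(p(x),M_n(x))$ gives (a). For (b), consider separately the cases $\hat f_+\le M_n$ and $\hat f_+>M_n$. In both,

$$|\hat p_{\hat h}-p|\le\max\{|\hat f-p|,\ (p-M_n)_+\}.\qquad\square$$

PROOF OF THEOREM 2: For $p(x)>0$ put $\Delta(x)=(1-M_n(x)/p(x))_+$, a number in $[0,1]$. By Lemma 1.a,

$$R_n(p)=\int p(x)^q\,\mathbf E\Delta(x)^q\,dx.$$

We must show that this is $\nu^{-q/2-\theta+o(1)}$.

*The upper bound at a point.* If $\Delta>0$, then $N^\mu(t)\le t$ for all $t$, by (3). So (7) and Lemma 6, with $t_0=(\log n)^3$ and $T=\nu$, give

$$\mathbf P\{\Delta>0\}\le\nu^{-\theta+o(1)}.$$

The variable $Z(\nu)$ is normal with variance $\nu\int\kappa^2$. By (7) again, off a negligible event,

$$\Delta\le|N^\mu(\nu)-\nu|/\nu\le\nu^{-1/2}\log n.$$

Hence $\mathbf E\Delta^q\le\nu^{-q/2-\theta+o(1)}$.

For the uniform kernel we can be more precise. By (4), $\Lambda(u)\ge(1-\eta)u$ for $u\le\nu$, where $\eta=C\nu^{-1/2}$. With $m=(1-\eta)\nu$ it follows that

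$$M_n(x)/p(x)\ge(1-\eta)\sup_{w\le m}U(w)/w.$$

By Lemma 8.a, the right side has the law of $A/\xi$, where $A=U(m)/\nu$. Now $(1-A/\xi)_+$ is at most $(1-A)_+$, and it vanishes unless $\xi>A$. Therefore

$$\mathbf E\Delta^q\le\mathbf E(1-A)_+^{q+1}\le C\nu^{-(q+1)/2},$$

by the usual bound on binomial central moments.

*Integration of the upper bound.* Choose $r\ge1$ so that the ball $\|x\|\le r$ has probability at least $3/4$. Except with probability $e^{-n/8}$, it contains half the sample. In that case a bandwidth $h=C(r+\|x\|)$ shows that

$$M_n(x)\ge c_1(r+\|x\|)^{-d}\qquad\text{for all }x,$$

where $c_1$ depends only on the kernel and the norm. So $(p-M_n)_+$ vanishes outside the set

$$\{x:p(x)\ge c_1(r+\|x\|)^{-d}\}.$$

By (P) this set is compact, and $p$ is bounded below on it. The pointwise bounds therefore hold uniformly there. The exceptional samples contribute at most $e^{-n/8}\int p^q$. For densities supported in a fixed ball, with common bounds on $p$ and its second derivatives, all these constants are uniform.

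*The lower bound.* Let $x\in B$, and put $t_0=(\log n)^3$ and $T=L\nu$, with $L\ge1$ to be chosen. Let $E_1$, $E_2$ and $E_3$ be the events that

$$N^\mu(t)\le(1-\nu^{-1/2})\,t$$

throughout $(0,t_0]$, $[t_0,T]$ and $[T,\infty)$, respectively. On their intersection $\Delta\ge\nu^{-1/2}$. Each event is preserved when any of the independent variables $u_i$ is increased. Increasing events of independent variables are positively correlated (Harris 1960), so

$$\mathbf P\{\Delta\ge\nu^{-1/2}\}\ge\mathbf P(E_1\cap E_2)\,\mathbf P(E_3)\ge\mathbf P(E_1)\,\mathbf P(E_2)\,\mathbf P(E_3).\tag{10}$$

Consider $E_3$. On the event of Lemma 8.c with $m=\nu$, we have $N(u)\le(1+2\nu^{-1/2})\Lambda(u)+2\sqrt\nu$ for all $u$. By (9), for $t\ge L\nu$,

$$N^\mu(t)/t\le1-\big(cL^{2/d}-2-2\mu(0,\infty)\big)\nu^{-1/2}.$$

Fix $L$ so large that the bracket is at least one. Then $\mathbf P(E_3)\ge\frac12$.

Consider $E_2$. By (7), and Lemma 6 with $b$ negative and large in absolute value,

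$$\mathbf P(E_2)\ge\nu^{-\theta+o(1)}.$$

Consider $E_1$. Choose $s_0\ge1$ with $\int_{s>s_0}s\,\mu(ds)\le1/10$, and put $m=s_0t_0$. Take the events of Lemma 8.b, with $b=1$, and of Lemma 8.c. By Harris's inequality they hold together with probability at least $c/\sqrt m$. When they do,

$$U(w)\le(1-m^{-1/2})w\ \text{ for }w\le m,\qquad U(w)\le(1+4m^{-1/2})w\ \text{ for all }w.$$

By (9), $N\le U$. So for $t\le t_0$,

$$N^\mu(t)/t\le1-\tfrac9{10}m^{-1/2}+\tfrac4{10}m^{-1/2}\le1-\nu^{-1/2}.$$

Thus $\mathbf P(E_1)\ge c(\log n)^{-3/2}$.

Now (10) gives $\mathbf E\Delta^q\ge\nu^{-q/2-\theta+o(1)}$, uniformly on $B$. For the uniform kernel, use $N\le U$ and Lemma 8.b with $m=L\nu$ and $b=\sqrt L$. This gives $\mathbf P(E_1\cap E_2)\ge c\nu^{-1/2}$ directly, and so $\mathbf E\Delta^q\ge c\nu^{-(q+1)/2}$. Integration over $B$ completes the proof. $\square$

PROOF OF COROLLARY 3: Take $q=2$. By the definition of $R_n$ and Lemma 1.b,

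$$\max\Big\{\rho_n,\ \sup_{\mathcal P_\beta}R_n(p)\Big\}\le\rho_n(\omega)\le\rho_n+\sup_{\mathcal P_\beta}R_n(p).$$

By Theorem 2 the supremum is $n^{-4(1+\theta)/(d+4)+o(1)}$. The inequality $2\beta/(2\beta+d)<4(1+\theta)/(d+4)$ is equivalent to $(d-4\theta)\beta<2d(1+\theta)$. It holds for all $\beta$ if $\theta\ge d/4$. Otherwise it is strictly reversed for large $\beta$. $\square$

PROOF OF THEOREM 4: Here the kernel is uniform, so $Z=W$ and $\theta=\frac12$. Let $\tau_1<\dots<\tau_n$ be the jump times of $N$. Then $\tilde p_k(x)/p(x)=k/\tau_k$. Put

$$D=\min_k|k/\tau_k-1|.$$

It suffices to bound $\mathbf ED^q$ by $\nu^{-q/2-1/3+o(1)}$, from below uniformly on $B$ and from above uniformly on $S$.

*The lower bound.* Let $x\in B$, $\delta=\nu^{-1/2}$ and $m=c_2\nu^{1/3}$, with $c_2$ to be chosen. Let $G$ be the event that $N(u)\le(1-\delta)u$ for all $u\ge m$. The treatment of $E_2$ and $E_3$ above, with $t_0=m$, gives

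$$\mathbf P(G)\ge(\nu/m)^{-1/2}\nu^{o(1)}=\nu^{-1/3+o(1)}.$$

Condition on $N(m)=j$ and on the points beyond $m$. This determines whether $G$ holds, and on $G$ we have $j\le m$. The $j$ inner points are independent, with density $\Lambda'/\Lambda(m)\le2/m$. By Stirling's formula, their $k^{th}$ order statistic $\tau_k$ has density at most

$$C\big(k^{-1/2}+(j-k+1)^{-1/2}\big).$$

The inequality $|k/\tau_k-1|\le\delta$ confines $\tau_k$ to an interval of length at most $3\delta m$. So the conditional probability that it holds for some $k\le j$ is at most $C\delta m^{3/2}=Cc_2^{3/2}$. Choose $c_2$ to make this at most $\frac12$. On $G$, every $k>j$ has $k/\tau_k\le1-\delta$. Hence $\mathbf P\{D\ge\delta\}\ge\frac12\mathbf P(G)$, as required.

*The upper bound.* By (6), off a negligible event,

$$|N(u)-u|\le C\sqrt\nu\log n\qquad\text{for }u\le2\nu.\tag{11}$$

Then $\tau_{\lfloor\nu\rfloor}\le2\nu$ and $D\le C\nu^{-1/2}\log n$. In all cases $D\le1+n/\tau_n\le1+Cn/\Lambda(\tau_n)$. Since $\Lambda(\tau_n)/n$ is the maximum of $n$ uniform variables, $\mathbf ED^{2q}$ is bounded. By the Cauchy–Schwarz inequality, negligible events can be ignored. It is therefore enough to prove that, for $0<\delta<1$,

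$$\mathbf P\{D>\delta\}\le C\delta^{-1/3}\nu^{-1/2},\tag{12}$$

and then to integrate $q\delta^{q-1}\mathbf P\{D>\delta\}$ up to $C\nu^{-1/2}\log n$.

Given $\tau_1,\dots,\tau_k$, the next jump has hazard rate $(n-k)\Lambda'(u)/(n-\Lambda(u))$. By (4) and (11), off a negligible event the hazard in force throughout $[0,2\nu]$ is within $\eta=C\nu^{-1/2}$ of one. Generate a second sequence from the same exponential clocks, with all hazards clipped to $[1-\eta,1+\eta]$. The first $\lfloor\nu\rfloor$ terms of the two sequences agree off a negligible event, so we may work with the clipped one.

Put $Y_k=\tau_k-k$. Given the past, an increment $\zeta$ of $Y$ satisfies

$$\zeta\ge-1,\qquad|\mathbf E\zeta|\le2\eta,\qquad\tfrac34\le\mathbf E\zeta^2\le2.$$

An overshoot above any level has hazard at least $\frac12$. So its conditional mean is at most $2$, and its conditional second moment at most $8$.

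Put $m=\lceil\delta^{-2/3}\rceil$ and $a=\delta m/2\le1$. We may assume $m\le\nu/2$, since otherwise (12) is trivial. Say that the walk is *killed* at the first $k>m$ with $0\le Y_k\le a$. At that step $\tau_k\ge m$, so $|k/\tau_k-1|\le a/m\le\delta$. We must therefore bound the probability of surviving to step $\lfloor\nu\rfloor$.

Let $H_k=16/a+|Y_k|$ before killing, and $H_k=0$ from then on. We claim that for $k\ge m$ the conditional mean of $H_{k+1}-H_k$ is at most $2\eta$. Suppose the walk is alive and $Y_k=y$. If $y\ge1$, then $Y_{k+1}\ge0$ and the claim is clear. If $y<1$, let $\gamma$ be the conditional probability that $Y_{k+1}>0$. The walk is killed with probability at least $\gamma(1-e^{-a/2})\ge\gamma a/4$. This lowers the mean of the constant term of $H$ by at least $4\gamma$. On the other hand,

$$\mathbf E|y+\zeta|=-y-\mathbf E\zeta+2\mathbf E(y+\zeta)_+\le|y|+2\eta+4\gamma.$$

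This proves the claim.

Put $R=1/(16\eta)$, which is of order $\sqrt\nu$. Let $\sigma$ be the first $k\ge m$ at which the walk is killed, or $|Y_k|\ge R$, or $k=\lfloor\nu\rfloor$. Write

$$s=\mathbf E(\sigma-m),\qquad z=\mathbf E\big[|Y_\sigma|;\text{ alive at }\sigma\big].$$

Since $\mathbf E|Y_m|\le C\sqrt m$, optional stopping for $H$ gives

$$z\le C\delta^{-1/3}+2\eta s.\tag{13}$$

Before $\sigma$, the increments of $Y^2$ have conditional mean at least $\frac34-4R\eta=\frac12$. So $s/2\le\mathbf E[Y_\sigma^2;\sigma>m]$. If the walk is killed, $Y_\sigma^2\le1$. If it is alive with $|Y_\sigma|<R$, then $Y_\sigma^2\le R|Y_\sigma|$. By the overshoot bounds, the event $\{\sigma>m,\ |Y_\sigma|\ge R\}$ contributes at most $2R^2$ times its probability. Hence

$$s\le2+4Rz.\tag{14}$$

Because $8\eta R=\frac12$, (13) and (14) give $z\le C\delta^{-1/3}$ and $s\le CR\delta^{-1/3}$. A walk that survives to step $\lfloor\nu\rfloor$ is alive at $\sigma$, and has either $|Y_\sigma|\ge R$ or $\sigma-m\ge\nu/3$. By Markov's inequality the probability of this is at most

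$$z/R+3s/\nu\le C\delta^{-1/3}\nu^{-1/2}.$$

This proves (12) and the theorem. $\square$

## Appendix

Here we prove the facts about $Z$. We use the inequality of Slepian (1962): among centered Gaussian processes with the same variances, larger covariances give a larger probability of staying below any given barrier.

The covariance of $Z(t)$ and $Z(t')$ is $\int\kappa(u/t)\kappa(u/t')\,du\ge0$, and the process $e^{-y/2}Z(e^y)$ is stationary. Slepian's inequality therefore gives $\Pi(TT')\ge\Pi(T)\Pi(T')$. By continuity of paths, $\Pi(T)>0$ for $T$ near one. So $y\mapsto-\log\Pi(e^y)$ is finite, nondecreasing and subadditive. It follows that the exponent in (2) exists and is finite.

PROOF OF LEMMA 6: Put

$$g(u)=\min(u,u^{1/3})+\min(u,T)/\sqrt T.$$

On $[1,T]$ the barrier is $bg$, and $\int_0^\infty g'^2$ is bounded uniformly in $T$. The function $g$ is concave and nondecreasing with $g(0)=0$, so $g(ts)\ge\min(s,1)g(t)$. Hence $g^\mu\ge c_0g$, where $c_0=\int\min(s,1)\,\mu(ds)>0$.

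Let $E$ be a measurable set of paths, let $f(0)=0$, and let $0<\epsilon<1$. The Cameron–Martin formula and Hölder's inequality give

$$\mathbf P\{W-f\in E\}\le\mathbf P\{W\in E\}^{1-\epsilon}\exp\Big(\frac1{2\epsilon}\int_0^\infty f'^2\Big).$$

Let $\Pi_b$ be the probability in the lemma, and let $b<b'$. Take $f=(b'-b)g/c_0$. If $W^\mu\le b'g$ on $[t_0,T]$, then $(W-f)^\mu\le bg$ there. Therefore

$$\Pi_b\le\Pi_{b'}\le C\,\Pi_b^{1-\epsilon},$$

with $C$ independent of $t_0$ and $T$. By scaling, $\Pi_0=\Pi(T/t_0)=(T/t_0)^{-\theta}T^{o(1)}$. Take one of $b,b'$ equal to zero. Let $T\to\infty$, and then let $\epsilon\to0$. $\square$

PROOF OF LEMMA 5: The correlation of $Z(1)$ and $Z(e^y)$ is at most $Ce^{-y/2}$ for $y\ge0$, since $\kappa$ is bounded and integrable. So for a large fixed $\ell$, the correlation matrix of $Z(e^{j\ell})$, $1\le j\le J$, has all its eigenvalues in $[\frac23,\frac43]$, whatever $J$ is. The joint density of the standardized variables is then at most $2^{J/2}$ times that of $J$ independent $N(0,\frac43)$ variables. Thus $\Pi(e^{J\ell})\le2^{-J/2}$, and $\theta>0$.

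For the uniform kernel $Z=W$. The arcsine law gives $\Pi(T)=\pi^{-1}\arcsin T^{-1/2}$, which is (a).

Every kernel satisfying (K) is a scale mixture of uniform kernels. So its $M_n$ is no larger than that of the uniform kernel, and its $R_n$ is no smaller. The proof of Theorem 2 used only the finiteness of $\theta$, so that theorem gives $\theta\le\frac12$.

In (b), $\kappa(u)\propto(1-u^a)_+$ after rescaling. For $t\ge1$ the correlation of $Z(1)$ and $Z(t)$ is

$$t^{-1/2}\Big(1+\frac{1-t^{-a}}{2a}\Big).$$

This is nonincreasing in $a$, so by Slepian's inequality $\theta$ is nondecreasing in $a$.

For $a=1$ we have $Z(t)=2I(t)/t$, where $I(t)=\int_0^tW$. Sinai (1992) proved that $\mathbf P\{I\le1\text{ on }[0,T]\}$ is of exact order $T^{-1/4}$. By Slepian's inequality this probability is at least $\mathbf P\{I\le1\text{ on }[0,1]\}\,\Pi(T)$. By Lemma 6, with $b=2$ and $t_0=1$, it is at most $T^{-\theta+o(1)}$. Hence $\theta=\frac14$.

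In (c), $\kappa(u)=e^{-u}$ after rescaling, and the stationary process $e^{-y/2}Z(e^y)$ has correlation function $\operatorname{sech}(y/2)$. This is the process that Dembo, Poonen, Shao and Zeitouni (2002) associate with the real zeros of random polynomials. The probability that it has no zero in an interval of length $y$ is $\exp(-\frac3{16}y+o(y))$. The value $3/16$ was derived by Poplavskyi and Schehr (2018), and proved by FitzGerald, Tribe and Zaboronski (2022) in the equivalent setting of real zeros of the Gaussian power series. By symmetry, $\Pi(e^y)$ is half this probability. $\square$
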